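# OVERTAKING OPTIMAL PORTFOLIOS ON THE MARKET CLOCK: AN EXACT CRITERION FOR CONTINUOUS PRICES AND BOUNDED RELATIVE RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when one portfolio overtakes all others in expected utility of wealth. Prices are continuous semimartingales. Horizons are measured by the integrated squared Sharpe ratio, assumed to tend to infinity, and the interest rate is a nonnegative constant on this clock. Relative risk aversion is bounded away from zero and infinity. The criterion is an explicit condition on marginal utility. When it holds, the optimum is unique and is Merton's rule.

**Key words:** Overtaking optimality, portfolio selection, transversality, semimartingales.

**MSC (2020):** 91G10, 93E20, 49K45, 60G44.

## 0 Introduction

This paper identifies the investors who have a best portfolio on an infinite horizon. «Best» is meant in the overtaking sense of von Weizsäcker [15] and Gale [5]: against each rival, the portfolio gives at least as much expected utility at all sufficiently distant horizons.

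Framstad [4] gives sufficient conditions for overtaking in semimartingale control. His portfolio example shows that, under constant relative risk aversion, Merton's rule [12] does not depend on how long the clock runs. For other utilities the optimal control usually changes with the horizon, and there is no single adjoint process to verify. The growth optimal portfolio is no substitute, as Samuelson [14] stressed.

The closest earlier results are the turnpike theorems. They show that finite horizon optima approach Merton's rule when marginal utility is regularly varying or asymptotically a power; see Huberman and Ross [9], Huang and Zariphopoulou [8], Dybvig, Rogers and Back [3], Guasoni et al. [6], and Bian and Zheng [1]. Guasoni, Muhle-Karbe and Xing [7] prove that the isoelastic portfolio is asymptotically optimal in certainty equivalent for asymptotically isoelastic utilities, under a further condition at low wealth which cannot be dropped. These works compare with a different optimum at each horizon. We know of no earlier characterization of the utilities for which a single portfolio overtakes all others.

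We give such a characterization for continuous prices, with horizons and interest measured on the market clock, and with relative risk aversion bounded away from zero and infinity. The Black–Scholes market in calendar time is a special case. Regular variation turns out to be neither necessary nor sufficient. What matters at high wealth $x$ is the behaviour of marginal utility over windows of width $\sqrt{\log x}$ in log-wealth.

Section 1 states and proves the criterion. Section 2 discusses its scope, and Section 3 applies it to families of utility functions.

## 1 The main result

We work with a filtration $\{\mathcal F(t)\}$ fulfilling the usual conditions, an $\mathbf R^m$-valued continuous local martingale $Z$, and a predictable process $\lambda$. The *market clock*
$$A(t)=\int_0^t\lambda^\top d[Z,Z]\,\lambda$$
is assumed finite for finite $t$, with $A(\infty)=\infty$ a.s. The control $u$ is the vector of amounts held in the risky assets, and wealth obeys
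$$dX=rX\,dA+u^\top\big(d[Z,Z]\,\lambda+dZ\big),\qquad X(0)=1,\tag{1}$$
for a constant $r\ge0$. We call $X$ *admissible* if $u$ is predictable, the integrals exist and $X\geq0$. The market may be incomplete.

Put $\tau(T)=\inf\{t:A(t)>T\}$. A time subscript denotes evaluation at $\tau$, so that $X_T=X(\tau(T))$ and $\mathcal F_T=\mathcal F(\tau(T))$. For time measured in this way, cf. [11]. The performance criterion is
$$J_T(X)=\mathbb E[U(X_T)],$$
where $U\in C^2(0,\infty)$, $U'>0$, $U(0)=U(0+)$ and
$$0<\underline\rho\le \mathcal R(x):=-\frac{xU''(x)}{U'(x)}\le\bar\rho<\infty.\tag{2}$$
An admissible $X^*$ is *overtaking optimal* if, for each admissible $X$, we have $J_T(X^*)\ge J_T(X)$ for all large $T$. *Merton's rule* with risk tolerance $\theta$ is $u=\theta\lambda X$, and its wealth process is denoted $M^\theta$.

Given $\rho>0$ and $\ell>0$, put
$$\psi(z)=e^{\rho z}U'(e^z),\qquad \chi(z)=e^{-\beta z}\psi(-z),\qquad\beta=1+2r\rho^2 .$$
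For $z\ge1$, let $\langle F\rangle_z$ be the average of a function $F$ over the window $I_z=[z,z+\ell\sqrt z]$. Write $n(z)=\langle\psi\rangle_z$ and $q_z=\psi/n(z)$. Consider the following conditions.

**(A)** $|\log n(z')-\log n(z)|$ is bounded over $z\ge1$, $z'\in I_z$.

**(B)** According to the value of $\rho$:

- if $\rho>1$, then $\sup_z\langle q_z1_{\{q_z>K\}}\rangle_z\to0$ as $K\to\infty$;
- if $\rho=1$, then $\sup_z\langle q_z\log q_z\,1_{\{q_z>K\}}\rangle_z\to0$ as $K\to\infty$;
- if $\rho<1$, then $\sup_z\langle q_z^{1/\rho}\rangle_z<\infty$.

**(C)** $\langle\chi\rangle_z/n(z)\to0$ as $z\to\infty$.

**THEOREM 1.**

*In the market (1), with $U$ satisfying (2), an overtaking optimal portfolio exists if and only if (A), (B) and (C) hold for some $\rho>0$ and $\ell>0$.*

*In that case $M^{1/\rho}$ is the only overtaking optimal wealth process. For every other admissible $X$, we have $J_T(M^{1/\rho})>J_T(X)$ for all large $T$.*

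Replacing $U(x)$ by $U(x_0x)$ changes $\psi$ and $\chi$ by bounded factors, so the initial wealth is immaterial. The proof occupies the rest of this section. The letters $c,C$ denote positive constants which may change from line to line.

### 1.1 An optimum is a mixture of Merton funds

By the Dambis–Dubins–Schwarz theorem, $W_T=\int_0^{\tau(T)}\lambda^\top dZ$ is an $\{\mathcal F_T\}$-Brownian motion. Let $\{\mathcal W_T\}$ be its own augmented filtration. Put $Y=\exp\{-\int\lambda^\top dZ-(r+\frac12)A\}$, so that
$$Y_T=e^{-W_T-(r+\frac12)T},\qquad M^\theta_TY_T=e^{(\theta-1)W_T-\frac12(\theta-1)^2T}.$$

For admissible $X$, the product rule gives $d(XY)=Y(u-X\lambda)^\top dZ$. Hence $X_TY_T$ is a supermartingale with mean at most 1. Since $U(x)\le C(1+x^\gamma)$ for some $\gamma\in(0,1)$, Hölder's inequality gives $\mathbb E[U^+(\kappa X_T)]<\infty$ for all $\kappa>0$.

Conversely, let $N=1+\int\xi\,dW$ be any nonnegative $\{\mathcal W_T\}$-local martingale starting at 1. The control $u=(X+\xi_A/Y)\lambda$ is then admissible and gives $X_T=N_T/Y_T$. We refer to this as *replication*.

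Finally, if $X_T=M_T^\theta$ for all $T$, then $XY$ has constant mean up to each $\tau(T)$, so $X=M^\theta$ in calendar time too.

**LEMMA 1.** *If $X^*$ is overtaking optimal, then $X^*_T=\int M^\theta_T\,\nu(d\theta)$ for a probability measure $\nu$ on $\mathbf R$.*

The proof adapts the idea of Cox and Leland [2] that path dependence is wasteful. Such mixtures also arise for forward utilities, see [13].

*Proof.* Comparison with $u=0$ shows that $J_T(X^*)$ is finite for large $T$. Fix $t>0$ and let $\mathcal G_T=\sigma(W_s:t\le s\le T)$. Define
$$N_T=\mathbb E[X^*_TY_T\mid\mathcal G_T]\ \ (T\ge t),\qquad N_T=\mathbb E[N_t\mid\mathcal W_T]\ \ (T<t).$$
As $W$ has independent increments, $N$ is a nonnegative $\{\mathcal W_T\}$-supermartingale. Its mean is right-continuous, so we may take $N$ right-continuous. Let $L$, with $L_0=0$, be its Doob–Meyer local martingale part. By replication, $\bar X=(1+L)/Y$ is admissible, and
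$$\bar X_T\ge\mathbb E[X_T^*\mid\mathcal G_T]+(1-N_0)/Y_T,\qquad T\ge t.$$
By Jensen's inequality, $J_T(\bar X)>J_T(X^*)$ unless $N_0=1$ and $X^*_T$ is $\mathcal G_T$-measurable. So both hold for large $T$.

Since $N_0=\mathbb E[X_t^*Y_t]$ and $t$ is arbitrary, $X^*Y$ is a martingale. Moreover, $X^*_tY_t=\mathbb E[X^*_TY_T\mid\mathcal F_t]$ is a function $h(t,W_t)$. By the martingale property, $h$ has a version which is a nonnegative solution of $h_t+\frac12h_{ww}=0$ on $(0,\infty)\times\mathbf R$.

By the theorem of Widder and Robbins–Siegmund [10, Section 4.3.B], every such solution is a mixture of the functions $e^{\vartheta w-\vartheta^2t/2}$, $\vartheta\in\mathbf R$. The mixing measure has mass $\mathbb E[h(t,W_t)]=1$. Put $\theta=\vartheta+1$. □

### 1.2 Necessary transversality conditions

For a mixture $X^*$ as in Lemma 1 with $J_T(X^*)$ finite, define
$$y_T=\mathbb E[X_T^*U'(X_T^*)],\qquad D_T=\frac{U'(X^*_T)}{y_TY_T},$$
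$$V_T(K)=\frac1{y_T}\,\mathbb E\int_{X^*_T}^\infty\big(U'(x)-Ky_TY_T\big)^+dx .$$
Here $y_T$ is finite because $xU'(x)\le2^{\bar\rho}(U(2x)-U(x))$. Integrating only up to $2X_T^*$ gives
$$V_T(K)\ge\mathbb E\big[X^*_TY_T\,(2^{-\bar\rho}D_T-K)^+\big].\tag{3}$$

Part a) of the next lemma is a necessary, normalized counterpart of the sufficient condition in [4, Theorem 2]. Part b) says that cheap claims can yield only small gains.

**LEMMA 2.** *Let $X^*$ be overtaking optimal.*

*a) If $X$ is admissible and $X/X^*$ is bounded, then $\limsup_T\mathbb E[U'(X^*_T)X_T]/y_T\le1$.*

*b) $\lim_{K\to\infty}\limsup_{T\to\infty}V_T(K)=0$.*

*Proof.* a) For $0<\delta\le\frac12$, Taylor's formula and (2) give
$$0\ge J_T\big((1-\delta)X^*+\delta X\big)-J_T(X^*)\ge\delta\big(\mathbb E[U'(X^*_T)X_T]-y_T\big)-C\delta^2y_T$$
for large $T$. Divide by $\delta y_T$, and let $T\to\infty$ and then $\delta\to0$.

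b) Suppose that $V_{T_j}(K_j)\ge c$, with $c\in(0,1)$ and $K_j,T_j\to\infty$. The $\mathcal W_{T_j}$-measurable claim
$$\xi_j=\big((U')^{-1}(K_jy_{T_j}Y_{T_j})-X^*_{T_j}\big)^+$$
has finite price $\pi_j=\mathbb E[Y_{T_j}\xi_j]$. Adding it to $X^*_{T_j}$ raises expected utility by $y_{T_j}(V_{T_j}(K_j)+K_j\pi_j)$. If $K_j\pi_j>1$, replace $\xi_j$ by $\xi_j/(K_j\pi_j)$; by concavity, the gain is still at least $y_{T_j}$. In either case we have a claim of price at most $1/K_j$ and gain at least $cy_{T_j}$.

Pass to a subsequence whose prices have sum $\delta<\min(\frac12,2^{-\bar\rho}c)$. Let $X$ consist of $(1-\delta)X^*$ together with the replicating portfolios of all these claims. Then
$$U(X_{T_j})\ge U(X^*_{T_j}+\xi_j)-\delta X^*_{T_j}U'(X^*_{T_j}/2).$$
Hence $J_{T_j}(X)-J_{T_j}(X^*)\ge(c-2^{\bar\rho}\delta)y_{T_j}>0$ for all $j$, a contradiction. □

### 1.3 Only one fund is held

Let $\mathbf Q^\theta$ have density $M^\theta_TY_T$ on $\mathcal F_T$. Under $\mathbf Q^\theta$, the process $B_T=W_T-(\theta-1)T$ is a Brownian motion, and
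$$\log M_T^\theta=\theta B_T+a(\theta)T,\qquad -\log Y_T=B_T+(\theta+r-\tfrac12)T,\tag{4}$$
where $a(\theta)=r+\frac12\theta^2$.

**LEMMA 3.** *If $X^*$ is overtaking optimal, then $X^*=M^\theta$ for some $\theta>0$.*

*Proof.* The function $\Lambda(z)=-\log U'(e^z)$ is increasing and Lipschitz. Put
$$F_T(\theta)=(\theta+r-\tfrac12)T-\Lambda(a(\theta)T).$$
We compare $F_T(\theta)$ with $\log y_T$.

First let $\theta\in\mathbf R$ be arbitrary. We have $\mathbf Q^\theta(X^*_T>4M^\theta_T)\le\frac14$. Integrating over $[4M^\theta_T,5M_T^\theta]$ in the definition of $V_T$ gives
$$V_T(K)\ge\mathbb E_{\mathbf Q^\theta}\Big[\Big(\frac{U'(5M^\theta_T)}{y_TY_T}-K\Big)^+;\ X^*_T\le4M_T^\theta\Big].$$
Choose $K$ such that $V_T(K)\le\frac14$ for large $T$. Then $U'(5M^\theta_T)\le(K+1)y_TY_T$ with $\mathbf Q^\theta$-probability at least $\frac12$. By (4),
$$F_T(\theta)\le\log y_T+o(T).\tag{5}$$

Next let $\theta_0\in\operatorname{supp}\nu$ and $0<\epsilon<1$. Let $X^1=\int_{|\theta-\theta_0|<\epsilon}M^\theta\,\nu(d\theta)$, with initial value $\mu>0$. Then
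$$\liminf_T\mathbb E[D_TX^1_TY_T]\ge\mu .$$
This is trivial if $\mu=1$, and otherwise follows from Lemma 2 a) applied to $(X^*-X^1)/(1-\mu)$.

Let $E_T=\{|W_T/T-\theta_0+1|\le2\epsilon\}$. We have $\mathbb E[X^1_TY_T;E_T^c]\to0$. As $X^1\le X^*$, (3) and Lemma 2 b) give $\mathbb E[D_TX_T^1Y_T;E_T^c]\to0$ as well. So for large $T$, we have $D_T\ge\frac12$ somewhere on $E_T$.

On $E_T$, however, $X^*_T\ge\mu e^{(a(\theta_0)-C\epsilon)T}$ and $-\log Y_T\le(\theta_0+r-\frac12+2\epsilon)T$, with $C$ independent of $\epsilon$. Thus $\log y_T\le F_T(\theta_0)+C\epsilon T+O(1)$. Since $\epsilon$ is arbitrary, (5) yields
$$\Lambda(a(\theta)T)-\Lambda(a(\theta_0)T)\ge(\theta-\theta_0)T-o(T)\qquad\text{for every }\theta.\tag{6}$$

The choice $\theta=-\theta_0$ rules out $\theta_0<0$. If $\theta_0=0$, then (6) gives $\bar\rho\theta^2/2\ge\theta$ for all $\theta>0$, which is false. So $\operatorname{supp}\nu\subset(0,\infty)$.

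By the Arzelà–Ascoli theorem, $\Lambda(T_j\,\cdot)/T_j$ converges locally uniformly to a Lipschitz function $g$ along some sequence $T_j\to\infty$. Taking $T=sT_j$ in (6), we get
$$g(a(\theta)s)-g(a(\theta_0)s)\ge(\theta-\theta_0)s,\qquad s>0,$$
with equality at $\theta=\theta_0$. Differentiation in $\theta$ gives $g'=1/\theta_0$ a.e. on $(0,\infty)$. The function $g$ does not depend on $\theta_0$, so $\operatorname{supp}\nu$ is a single point. □

### 1.4 Necessity of the conditions

From now on, fix $\theta=1/\rho>0$ and write $M=M^\theta$, $\mathbf Q=\mathbf Q^\theta$, $a=a(\theta)$. The quantities $y_T$, $D_T$, $V_T$ refer to $X^*=M$.

Under $\mathbf Q$, the variable $S_T=\log M_T$ has the $N(aT,\theta^2T)$ density $f_T$. Since $\beta=2a/\theta^2$,
$$f_T(-z)=e^{-\beta z}f_T(z).\tag{7}$$
Put $c_T=\mathbb E_{\mathbf Q}[\psi(S_T)]$ and $d_T=\psi/c_T$. As $M_T^{-\rho}/Y_T$ is nonrandom,
$$\frac{U'(M_Te^s)}{y_TY_T}=d_T(S_T+s)e^{-\rho s}.\tag{8}$$
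Hence $D_T=d_T(S_T)$ and $V_T(K)=\mathbb E_{\mathbf Q}[\Psi^K_T(S_T)]$, where
$$\Psi_T^K(z)=\int_0^\infty\big(d_T(z+s)e^{(1-\rho)s}-Ke^s\big)^+ds.$$
For any density $f$,
$$\int\Psi^K_Tf\,dz=\int_{\mathbf R}\int_0^\infty f(z-s)\big(d_T(z)e^{(1-\rho)s}-Ke^s\big)^+ds\,dz.\tag{9}$$
The integrand vanishes unless $s\le\theta\log(d_T(z)/K)$. Without the factor $f$, the inner integral equals $K\Phi(d_T(z)/K)$, where
$$\Phi(q)=\int_0^\infty\big(qe^{(1-\rho)s}-e^s\big)^+ds .$$

The function $\Phi$ vanishes on $[0,1]$. For $q>1$, it is at most a constant times $q$, $q\log q$ or $q^{1/\rho}$, according as $\rho>1$, $\rho=1$ or $\rho<1$. For $q\ge2$, it is also at least a constant times the same expression. Consequently (B) is equivalent to
$$b(K):=\sup_{z\ge1}\big\langle K\Phi(q_z/K)\big\rangle_z\longrightarrow0\quad(K\to\infty).\tag{10}$$
Under (B), we also have $b(K)\le C(1+K^{-\theta})$ for all $K>0$. Finally, $\log\psi$ is Lipschitz by (2), so
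$$\psi(z)\le C\sqrt z\,n(z),\qquad z\ge1.\tag{11}$$

Now suppose that $M$ is overtaking optimal. By (3) and Lemma 2 b),
$$\lim_{K\to\infty}\limsup_{T\to\infty}\mathbb E_{\mathbf Q}[(D_T-K)^+]=0.\tag{12}$$
So there is an $L$ such that $\mathbb E_{\mathbf Q}[D_T;\,|S_T-aT|\le L\sqrt T]\ge\frac12$ for large $T$. Take $\ell=3L/\sqrt a$. For large $z$, define $T$ by $aT-L\sqrt T=z$.

*Condition (A).* The window $I_z$ contains $[aT-L\sqrt T,aT+L\sqrt T]$, and $f_T\le CT^{-1/2}$. Hence $n(z)\ge c\,c_T$. On the other hand, $f_T\ge cT^{-1/2}$ within any fixed multiple of $\sqrt T$ from $z$. Hence $n(z')\le Cc_T$ whenever $|z'-z|\le2\ell\sqrt z$. Thus $n(z')\le Cn(z)$ for such $z'$. Interchanging $z$ and $z'$ gives (A) for large $z$, and bounded $z$ is covered by continuity.

*Condition (B).* On $I_z$ we have $q_z/C\le d_T\le C\sqrt T$, by the above and (11). Restrict the outer integral in (9) to $I_z$. For $K\ge1$, only $s\le C\log T$ contributes, and there the factor $f_T$ is at least $cT^{-1/2}$. So
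$$V_T(K)\ge c\,\big\langle K\Phi\big(q_z/(CK)\big)\big\rangle_z .$$
Lemma 2 b) now gives (10), since $q_z$ is bounded on $I_z$ when $z$ stays bounded.

*Condition (C).* Since $\mathbf Q(S_T<0)\to0$, (12) and (7) give
$$c\,\langle\chi\rangle_z\le\int_0^\infty\chi f_T=\mathbb E_{\mathbf Q}[\psi(S_T);\,S_T<0]=o(c_T)=o(n(z)).$$

Together with Lemma 3, this proves the «only if» part of Theorem 1.

### 1.5 Sufficiency of the conditions

Assume (A), (B) and (C).

**LEMMA 4.** *There is a finite function $\omega$ on $(0,\infty)$, with $\omega(K)\to0$ as $K\to\infty$, such that for all $K>0$ and $t,w\ge0$,*
$$\limsup_{T\to\infty}\ \sup_{|v|\le w}\ \mathbb E_{\mathbf Q}\big[\Psi^K_T(v+S_T-S_t)\big]\le\omega(K).$$

*Proof.* Write $k=k(z)=|z-aT|/\sqrt T$. We begin with three estimates.

Each step $z\mapsto z+\ell\sqrt z$ increases $\sqrt z$ by at least a fixed amount, so (A) gives
$$|\log n(z)-\log n(z')|\le C\big(1+|\sqrt z-\sqrt{z'}|\big).\tag{13}$$
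Also $c_T\ge c\,n(aT)$. Hence, for some $C_0$,
$$n(z)/c_T\le\kappa(k):=e^{C_0(1+k)},\qquad z\ge1.\tag{14}$$

Let $f$ be the density of $v+S_T-S_t$, with $|v|\le w$. For each $p>0$ there is a constant $C_p$, independent of $t$ and $w$, such that for large $T$,
$$f(z)\le C_pT^{-1/2}e^{-pk}.\tag{15}$$

For $y\ge1+\ell$, the integral of $1/(\ell\sqrt z)$ over $\{z\ge1:y\in I_z\}$ is bounded away from zero. For $y\in I_z$ and $T\ge1$, we have $k(y)\ge k(z)/2-C$. So for $F\ge0$,
$$\int_{1+\ell}^\infty Fe^{-pk}\,dz\le C_p\int_1^\infty\langle F\rangle_z\,e^{-pk/2}\,dz.\tag{16}$$

Fix $p>4C_0(1+\theta)$, and split (9) at $z=1+\ell$.

*The part $z\ge1+\ell$.* By (11) and (14), only $s\le C_K(\log T+k)$ contributes. For large $T$, this implies $k(z-s)\ge k(z)/2-1$. By (15) and (16), this part is at most
$$CT^{-1/2}\int_1^\infty e^{-pk/4}\big\langle K\Phi(d_T/K)\big\rangle_z\,dz.$$
Since $d_T\le\kappa(k(z))\,q_z$, this is at most
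$$\omega(K):=C\int_0^\infty e^{-pk/4}\,\kappa(k)\,b\big(K/\kappa(k)\big)\,dk,$$
where $C$ does not depend on $K,t,w$. The bound $b(K)\le C(1+K^{-\theta})$ shows that $\omega$ is finite. By (10) and dominated convergence, $\omega(K)\to0$.

*The part $z<1+\ell$.* Drop the term $Ke^s$ and put $z=-y$. By (7) and (15),
$$f(-y-s)\le C_wT^{-1/2}e^{-\beta(y+s)}e^{-pk(y)+ps/\sqrt T}.$$
Since $\beta+\rho-1\ge\rho>0$, the $s$-integral is bounded for large $T$. So this part is at most
$$C_wT^{-1/2}\int_{-1-\ell}^\infty\frac{\chi(y)}{c_T}\,e^{-pk(y)}\,dy.$$
The range $|y|\le1+\ell$ contributes $o(1)$, by (14) at $z=1$. By (16) and (14), the remaining range contributes at most
$$C_wT^{-1/2}\int_1^\infty\frac{\langle\chi\rangle_z}{n(z)}\,\kappa(k)\,e^{-pk/2}\,dz.$$
This tends to zero by (C) and dominated convergence. □

Lemma 4 with $t=w=0$, together with (3), shows that (12) holds.

Let $X$ be admissible and put $\Gamma=X/M$. Under $\mathbf Q$, this is a nonnegative supermartingale with mean at most 1. Only the law of $(\Gamma,B)$ on bounded intervals matters below. We may therefore pass to the canonical path space, where $\mathbf Q$ is defined up to time $\infty$ and $\Gamma_T\to\Gamma_\infty$ a.s. With $\varphi(\gamma)=\int_1^\gamma x^{-\rho}dx$, we claim that
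$$\limsup_{T\to\infty}\frac{J_T(X)-J_T(M)}{y_T}\le\mathbb E_{\mathbf Q}[\varphi(\Gamma_\infty)].\tag{17}$$

For $L>1$, put $\Gamma^L=(\Gamma\vee L^{-1})\wedge L$. By (8), the ratio in (17) is
$$\mathbb E_{\mathbf Q}\int_0^{\log\Gamma_T}d_T(S_T+s)e^{(1-\rho)s}\,ds\le G_T+H_T .$$
Here $G_T$ is the same expression with upper limit $\log\Gamma^L_T$. The term $H_T$ is the contribution from $\log L<s<\log\Gamma_T$ on the event $\{\Gamma_T>L\}$.

*The term $G_T$.* For $|s|\le\log L$ we have $d_T(S_T+s)\le C_LD_T$. Replacing $\Gamma_T^L$ by $\Gamma_t^L$ therefore causes an error of at most $C_L\mathbb E_{\mathbf Q}[D_T|\Gamma^L_T-\Gamma^L_t|]$. By (12), this vanishes as $T\to\infty$ and then $t\to\infty$.

For fixed $t$ and $s$, the conditional law of $S_T+s$ given $\mathcal F_t$ approaches the law of $S_T$ in total variation. Truncating $d_T$ and using (12), we get $\mathbb E_{\mathbf Q}[d_T(S_T+s)\mid\mathcal F_t]\to1$ in $L^1$. Hence
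$$G_T\to\mathbb E_{\mathbf Q}[\varphi(\Gamma_\infty^L)].$$

*The term $H_T$.* For every $K>0$, the $s$-integral in $H_T$ is at most $K\Gamma_T+\Psi_T^K(S_T)$. Let $\sigma=\inf\{t:\Gamma_t>L\}$, so that $\mathbf Q(\sigma<\infty)\le1/L$. Use the bound with a small constant $\epsilon$ in place of $K$ on the event $\{\sigma\le t,\,|S_t|\le w\}$, and with a large $K$ elsewhere. Lemma 4 and optional stopping give
$$\limsup_TH_T\le\epsilon+\frac{\omega(\epsilon)}L+K\,\mathbb E_{\mathbf Q}[\Gamma_\sigma;\,t<\sigma<\infty]+K\,\mathbb E_{\mathbf Q}[\Gamma_t;\,|S_t|>w]+\omega(K).$$
Let $w\to\infty$, then $t\to\infty$, then $K\to\infty$. This leaves $\epsilon+\omega(\epsilon)/L$.

Now let $L\to\infty$, using $\varphi(\Gamma^L_\infty)\le\varphi(\Gamma_\infty\vee L^{-1})$ and monotone convergence, and finally let $\epsilon\to0$. This proves (17).

We have $\varphi(\gamma)\le\gamma-1$, with equality only at $\gamma=1$. So the right side of (17) is strictly negative unless $\Gamma_\infty=1$ a.s. In that case $\Gamma\equiv1$, that is, $X=M$. Thus $M$ strictly overtakes every other admissible wealth process, and in particular no other one is overtaking optimal. Theorem 1 is proved. □

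## 2 Ramifications

### 2.1 Sporadic overtaking and general utilities

The proof of Lemma 1 does not need (2). It is enough that $U$ is strictly increasing and strictly concave with all $J_T<\infty$, and that against each rival $X^*$ has finite and no smaller expected utility at arbitrarily large horizons. So even a sporadically overtaking portfolio in this sense is a buy-and-hold mixture of Merton funds. We do not characterize existence for this weaker criterion.

Proper mixtures do occur outside (2). For $r=0$ and $U(x)=\log(x-\frac12)$, the process $\frac12(M^0+M^1)$ is optimal at every horizon.

### 2.2 Catching up

Overtaking implies catching up, so (A)–(C) suffice for the latter too. For $U$ bounded above, catching up says little: every portfolio with $J_T\to\sup U$ catches up with all others.

### 2.3 Calendar time

If $A$ is deterministic, then so are the horizons $\tau(T)$. In the Black–Scholes market, for instance, Theorem 1 concerns ordinary calendar time, and $r$ is the interest rate divided by the squared Sharpe ratio. Calendar horizons under a random clock, and prices with jumps, are not covered.

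## 3 An application to families of utility functions

When risk aversion behaves regularly at both ends, the criterion reduces to two thresholds.

**THEOREM 2.**

*Consider the market (1), and let $U$ satisfy (2). Suppose that $\mathcal R(x)\to\rho_0$ as $x\to0$, that $\mathcal R(x)\to\rho$ as $x\to\infty$, and that*
$$\big(\mathcal R(x)-\rho\big)\sqrt{\log x}\longrightarrow\eta\in[-\infty,\infty]\qquad(x\to\infty).$$

*a) If $|\eta|<\infty$ and $\rho_0<\rho+1+2r\rho^2$, then $M^{1/\rho}$ is overtaking optimal.*

*b) If $|\eta|=\infty$ or $\rho_0>\rho+1+2r\rho^2$, then no portfolio is overtaking optimal.*

*Proof.* By (13), condition (A) forces $\log n(z)=O(\sqrt z)$. So $\rho$ is the only possible index in Theorem 1, and for it $(\log\psi)'(z)=\rho-\mathcal R(e^z)$.

If $\eta$ is finite, then $\log\psi$ has bounded oscillation on the windows, which gives (A) and (B). If $\eta$ is infinite, then $|\log n(z+\ell\sqrt z)-\log n(z)|\to\infty$ for every $\ell$, so (A) fails.

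Finally, $\log\chi(z)=(\rho_0-\rho-\beta)z+o(z)$ and $\log n(z)=o(z)$. This decides (C) in both cases. □

*Regular variation is not sufficient.* Let $U'(x)$ equal $x^{-\rho}\exp\{(\log x)^\alpha\}$ for large $x$, with $0<\alpha<1$, and a multiple of $x^{-\rho}$ for small $x$. Interpolate so that (2) holds. This marginal utility is regularly varying for each $\alpha$. An overtaking optimum exists if and only if $\alpha\le\frac12$.

*Low wealth matters.* For $U'(x)=x^{-\rho}+x^{-\rho_0}$ with $\rho<\rho_0$, an optimum exists if and only if $\rho_0<\rho+1+2r\rho^2$. In the case of equality, both $\chi$ and $n$ tend to 1, so (C) fails. At zero interest, for example, the investor with $U(x)=2\sqrt x-1/x$ has no overtaking optimal portfolio.

*Regular variation is not necessary.* Let $U'(x)=x^{-\rho}\exp\{\epsilon\sin\log x\}$ with $0<\epsilon<\rho$. Then $\psi$ is bounded above and away from zero, so Merton's rule is overtaking optimal although $\mathcal R$ has no limit.

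Here the rule is not even asymptotically optimal horizon by horizon. Indeed, $\mathbb E_{\mathbf Q}[(D_T-1)^+]$ stays bounded away from zero. For small $\delta>0$, the payoff $M_T\big(1+\delta(1_{\{D_T>1\}}-\mathbf Q(D_T>1))\big)$ has price 1 and gains at least $cy_T$. By (17), no single portfolio can collect such gains at arbitrarily large horizons.
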